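# IMPRECISE COMPARISONS SUFFICE FOR ESCAPING SADDLE POINTS QUICKLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A judge who compares two options is reliable only when they differ noticeably. We study nonconvex optimization of $f\colon\mathbb R^n\to\mathbb R$ with a comparison oracle that may answer adversarially whenever the two values are within $\nu$ of each other. When $f$ has Lipschitz gradient and Hessian, we find an $\epsilon$-second-order stationary point for $\nu$ as large as $\tilde\Theta(\epsilon^{1.5}/n)$, using

$$\tilde O\big(\min\{\,n/\epsilon^{1.75}+n^{1+\alpha}/\epsilon^{1.5},\ \ n^2+n^{4/3}/\epsilon^{1.5}\}\big)$$

comparisons for any fixed $\alpha>0$. This tolerance is optimal up to logarithmic factors among algorithms making polynomially many queries. The earlier bounds, $\tilde O(n^{1.5}/\epsilon^{2.5})$ for second-order points and $\tilde O(n^2/\epsilon^{1.5})$ for visiting a first-order point, are larger and require an exact oracle. To our knowledge, our guarantee is new even when the algorithm receives function values with error $\nu$.

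## 1 INTRODUCTION

In learning from preferences, the optimizer is told which of two candidates is better and receives no numerical score. Zhang & Li (2024) showed that such feedback suffices for smooth optimization, and even for escaping saddle points. Their oracle, however, resolves arbitrarily small differences. Already their first-order method relies on the signs of differences of order $\epsilon^2/(Ln^3)$. A human rater or a finite-precision simulation cannot supply this. We ask how coarse the comparisons can be, and whether coarseness slows optimization down.

We use the model of Ajtai et al. (2016). A *$\nu$-imprecise comparison oracle* for $f\colon\mathbb R^n\to\mathbb R$ returns

$$O^\nu_f(x,y)=\begin{cases}1&\text{if } f(x)>f(y)+\nu,\\-1&\text{if } f(x)<f(y)-\nu,\\ \text{either sign}&\text{otherwise.}\end{cases}\tag{1}$$

In the last case an adversary chooses the sign. It knows $f$ and the whole history, but not the algorithm's future coins. We assume that $\nabla f$ is $L$-Lipschitz, that $\nabla^2 f$ is $\rho$-Lipschitz, and that $f(0)-\inf f\le\Delta$. A point $x$ is an *$\epsilon$-second-order stationary point ($\epsilon$-SOSP)* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$. Put

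$$\kappa=\max\{1,L/\sqrt{\rho\epsilon}\},\qquad T=\max\{1,\Delta\sqrt\rho/\epsilon^{3/2}\}.$$

For any fixed $\alpha\in(0,1/3]$, we prove the following.

- Theorem 2 turns imprecise comparisons into Hessian-vector products with one common unknown scale, unless it finds a descent step first. Each product costs $\tilde O(n)$ comparisons.
- Theorem 3, the main result, tolerates $\nu=\tilde\Theta(\epsilon^{3/2}/(n\sqrt\rho))$ and outputs an $\epsilon$-SOSP after $\tilde O(\min\{n(\sqrt\kappa+n^\alpha)T,\ n^2+n^{4/3}T\})$ comparisons.
- Theorem 4 shows that beyond this tolerance the number of queries grows exponentially.

If $n$ is at most a fixed power of $\kappa$, a suitable $\alpha$ absorbs the term $n^\alpha$. Then **the largest tolerable imprecision costs only logarithmic factors over the best rates known with exact function values**. These are $\tilde O(n\sqrt\kappa\,T)$ (Zhang & Gu, 2023) and, for first-order points, $\tilde O(n^2+n^{4/3}T)$. The latter follows by finite differences from the gradient method of Adil et al. (2025).

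With exact comparisons, Theorem 5 of Zhang & Li (2024) finds an $\epsilon$-SOSP in $\tilde O(n^{3/2}\kappa^2T)$ queries. Wang et al. (2026) visit a first-order stationary point in $\tilde O(n^2T)$ queries, without identifying it. Richtárik & Mahran (2026) and Lobanov (2026) obtain acceleration in the convex case. El Bakkali et al. (2026) and Chen et al. (2026) study first-order guarantees under randomly noisy comparisons. The closest work on adversarial error is Jin et al. (2018). They showed that $\tilde\Theta(\epsilon^{3/2}/(n\sqrt\rho))$ is the largest error in *function values* under which an $\epsilon$-SOSP can be found with polynomially many queries. We reach their threshold with one bit per query and at the rates above. Theorem 4 is a simple variant of their lower bound, included for completeness.

**Techniques.** At this tolerance, probes must be almost as long as optimization steps. We therefore cannot make Taylor remainders negligible by shrinking the probes. The remainder can exceed the initial signal of an escape direction by a factor of nearly $\sqrt n$. We handle this in three stages.

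- We average random directions with signs given by the oracle, as in Saha et al. (2021). A signed Gaussian has density at most 2 relative to a Gaussian. Talagrand's transport inequality then shows that the sampling noise is *exactly Gaussian*, up to an error of norm $n^{-1/2}$. Random step sizes cancel the estimator's unknown scale. The two-start coupling of Jin et al. (2017) now applies and finds a point where $f$ is steep.
- We use a line through that point as a ruler, measuring $f(y)$ by where the line attains the same value. This is the classical way to build a utility from preferences (Wold, 1943). We show that, after one calibration, the readings are values of a function with nearly the same gradient and Hessian as $f$, up to scale.
- We feed the resulting products to a noise-stable Chebyshev solver, preconditioned with an old Hessian. Chebyshev recurrences with inexact products appear in Allen-Zhu & Li (2018). The reuse of Hessians comes from Doikov et al. (2023), and the balance giving the factor $n^{1/3}$ from Adil et al. (2025).

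**Open questions.**

- Can the term $n^{1+\alpha}T$ be replaced by $nT$? Can our large powers of the logarithm be reduced?
- We prove optimality of the tolerance, but not of the query count. Wu et al. (2026) show that $\Omega(n^{1/3}T)$ gradient queries are needed when $L$ is unrestricted. Does the full query bound have a matching lower bound in model (1)?

**Notations.** Norms are Euclidean or operator norms, and $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. For symmetric $H$, let $|H|=(H^2)^{1/2}$. Normalizing the zero vector gives an arbitrary unit vector. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ hides constants and powers of $\log(2n\kappa T)$ that may depend on $\alpha$.

Until we rescale in Section 4, we take $\rho=1$ and $L,\Delta\ge1$, and set

$$\iota=\lceil C_\alpha\ln(2nL\Delta)\rceil,\quad K=\iota^{4/\alpha},\quad r=K^{-5},\quad\sigma=\frac r{\sqrt n},\quad Q=K^{10},\quad h=K^{-12},\quad\nu=\frac{K^{-26}}n.\tag{2}$$

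Here $C_\alpha$ is so large that $\iota$ exceeds any absolute constant we need and $(2nL\Delta K)^{100}\le e^\iota$. Note that $K\ge\iota^{12}$. A point $x$ is *admissible* if $\|\nabla f(x)\|\le2\sqrt{L\Delta}$. Within distance 2 of such a point, $\|\nabla f\|\le4L\Delta$. We write $\Lambda(x)=\max\{\|\nabla f(x)\|,\|\nabla^2f(x)\|\}$.

We select the lowest or highest point of a list by a knockout tournament. Each round loses at most $\nu$, so on all our lists the winner's value is within $\iota\nu$ of the best.

## 2 ESTIMATION OF A STEEP DIRECTION BY IMPRECISE COMPARISONS

We begin with a description of the sign estimator that remains accurate when the gradient is smaller than the Taylor remainder.

> **Algorithm 1: Sign($y$)**
>
> 1. Set $N=\iota^3n$. For $i=1,\dots,N$ in turn, draw $u_i\sim\mathcal N(0,I)$ and query $b_i=O_f^\nu(y+\sigma u_i,\,y-\sigma u_i)$.
> 2. Return $X=\frac1N\sum_ib_iu_i$.

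**Lemma 1.** *Let $y$ be within distance 2 of an admissible point, and let $G(y)=\mathbb E\nabla f(y+\sigma u)$ for $u\sim\mathcal N(0,I)$. There is a number $c(y)$, determined by $f$ and $y$, with*

$$\sigma r\le1/c(y)\le O(\|\nabla f(y)\|+\iota r^2),\tag{3}$$

*such that the following hold conditionally on the history before the call.*

*(a) On an enlarged probability space, $X=c(y)(G(y)+a)+Z+\zeta$, where $\|a\|=O(\iota\sigma r)$, $Z\sim\mathcal N(0,I/N)$, and $\mathbb E\|\zeta\|^2\le2/N$.*

*(b) If $\|\nabla f(y)\|\ge\iota^2r^2$, then $\langle X/\|X\|,\nabla f(y)\rangle\ge\|\nabla f(y)\|/2$ with probability $1-O(1/\iota)$.*

*Proof.* Define

$$D(u)=\frac{f(y+\sigma u)-f(y-\sigma u)}{2\sigma},\qquad\Gamma(u)=\nabla D(u)=\frac{\nabla f(y+\sigma u)+\nabla f(y-\sigma u)}2.$$

Then $\mathbb E\Gamma=G(y)$ and $\|\Gamma(u)-\nabla f(y)\|\le\sigma^2\|u\|^2/2$. The Jacobian of $\Gamma$ has norm at most $\sigma^2\|u\|$. Since $\big\|\|u\|\big\|_{L^p}=O(\sqrt{np})$, Lemma 3(a) gives, for every unit vector $v$,

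$$\big\|\|\Gamma\|\big\|_{L^\iota}\le\|\nabla f(y)\|+O(\iota r^2),\qquad\|\langle\Gamma-G(y),v\rangle\|_{L^\iota}=O(\iota\sigma r).\tag{4}$$

Put $\tau=\sigma r$, $\psi=\tanh(D/\tau)$, $W=1-\psi^2$, $\bar W=\mathbb EW$, and $c=c(y)=\bar W/\tau$. As $0<W\le1$, Hölder's inequality gives

$$\mathbb E[W|Y|]\le\bar W^{1-1/\iota}\|Y\|_{L^\iota}\quad\text{for every } Y.\tag{5}$$

The function $\psi$ is odd, $\nabla\psi=W\Gamma/\tau$, and $1\le W+|\psi|$. Lemma 3(a) with $p=1$ therefore yields

$$1\le\bar W+O(1)\,\mathbb E[W\|\Gamma\|]/\tau\le\bar W^{1-1/\iota}\cdot O(\|\nabla f(y)\|+\iota r^2)/\tau.$$

The factor multiplying $\bar W^{1-1/\iota}$ is at most $e^{\iota/2}$. Hence $\bar W\ge e^{-\iota}$ and $\bar W^{1-1/\iota}\le e\bar W$. Together with $\bar W\le1$, this proves (3).

Let $b$ be the answer for direction $u$. If $|D|>\tau$, the answer is correct because $2\sigma\tau\ge\nu$, and so $|b-\psi|=1-|\psi|\le W$. Otherwise $W\ge1-\tanh^21>0.4$. In both cases $|b-\psi|\le5W$.

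Let $V_i$ be the mean of $b_iu_i$ given the history before $u_i$ is drawn. Gaussian integration by parts gives $\mathbb E[\psi u]=\mathbb E[W\Gamma]/\tau$. By (4) and (5), for every unit $v$,

$$|\langle V_i-cG(y),v\rangle|\le\mathbb E[W|\langle\Gamma-G(y),v\rangle|]/\tau+5\,\mathbb E[W|\langle u,v\rangle|]=O(c\iota\tau).$$

Thus $\frac1N\sum_iV_i=c(G(y)+a)$ with $\|a\|=O(\iota\sigma r)$.

Whatever the oracle does, $b_iu_i\in\{u_i,-u_i\}$. Its conditional law therefore has density at most 2 relative to $\mathcal N(0,I)$, and relative entropy at most $\ln2$. By Lemma 3(b), we can adjoin $Z_i$, standard Gaussian given the past, with conditional mean square distance at most $2\ln2$ from $b_iu_i$. The $Z_i$ are then independent. The vectors $b_iu_i-Z_i-V_i$ are martingale differences with second moment at most 2. Let $Z$ and $\zeta$ be the averages of these two sequences. This proves (a).

Under the assumption of (b), (3) gives $c\|\nabla f(y)\|=\Omega(1)$. Also $\|G(y)+a-\nabla f(y)\|=O(\iota r^2)=O(\|\nabla f(y)\|/\iota)$ and $\mathbb E\|Z+\zeta\|^2=O(\iota^{-3})$. By Markov's inequality, $\|X-c\nabla f(y)\|\le c\|\nabla f(y)\|/4$ with probability $1-O(1/\iota)$, which implies (b). □

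We next use Sign in a power iteration to find a nearby point whose slope is comparable to $\Lambda(x)$.

> **Algorithm 2: Steep($x$)**
>
> 1. Set $k=\lceil\log_Kn\rceil+1$ and $\omega=\sigma/\iota$. Record $x$.
> 2. Make $20\iota^k$ runs. In each, draw $y_0\sim\mathcal N(0,\omega^2I)$. For $j=0,\dots,k-1$, as long as $\|y_j\|\le r$:
>    - Draw $s_j\in[e^{-\iota}r,r]$ with $\ln s_j$ uniform, and compute $X_j=\mathrm{Sign}(x+y_j)$.
>    - Record $x+y_j$ and $x+y_j+\frac r{4K^2}X_j/\|X_j\|$.
>    - Draw $y_{j+1}\sim\mathcal N\big(s_jX_j,\,(\omega^2-s_j^2/N)I\big)$.
> 3. Select the highest and lowest recorded points $z_+$ and $z_-$.
> 4. Return $z=(z_++z_-)/2$ and the normalization $p$ of $\mathrm{Sign}(z)$.

**Theorem 1.** *Algorithm 2 uses $\tilde O(n^{1+\alpha})$ comparisons, and $\|z-x\|\le2r$. If $x$ is admissible and $\Lambda=\Lambda(x)\ge1$, then with probability at least $0.99$,*

$$S:=\langle\nabla f(z),p\rangle\ \ge\ \|\nabla f(z)\|/2\ \ge\ \Lambda/(200K^9).\tag{6}$$

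*Proof.* The cost follows from $\iota^k\le\iota^2n^{\alpha/4}$. All recorded points lie within $2r$ of $x$. Put $\gamma=\Lambda r/K^2\ge\iota^2r^2$. Call $y$ *steep* if $\|y\|\le r$ and $\|\nabla f(x+y)\|>\gamma$. We claim that, given the earlier runs, each run has a steep point among $y_0,\dots,y_{k-1}$ with probability at least $\iota^{-k}/4$.

If $\Lambda=\|\nabla f(x)\|$, every $y$ with $\|y\|\le r$ is steep and the claim is immediate. So let $\Lambda=\|H\|$, where $H=\nabla^2f(x)$.

*Removing the scale.* Suppose that $\|y_j\|\le r$ and $y_j$ is not steep. By (3), $\sigma r\le1/c(x+y_j)\le O(\gamma)$. Hence the interval of step sizes for which

$$\beta_j:=s_j\,c(x+y_j)\in[K/\Lambda,\ eK/\Lambda]$$

is contained in $[e^{-\iota}r,r]$. It has probability exactly $1/\iota$. Given this event, $\beta_j$ is log-uniform on $[K/\Lambda,eK/\Lambda]$, regardless of the past. An *ideal run* always draws $s_j$ from this conditional law and stops at its first steep point. It suffices to show that an ideal run reaches a steep point with probability at least $1/4$.

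By Lemma 1(a), an ideal step has the form

$$y_{j+1}=\beta_jG(x+y_j)+\hat Z_j+\beta_ja_j+s_j\zeta_j.\tag{7}$$

Here $\hat Z_j$ is the sum of $s_jZ$ and the Gaussian noise added by the algorithm. Given $\beta_j$ and the past, its law is $\mathcal N(0,\omega^2I)$.

*Coupling.* Let $v$ be a unit eigenvector of $H$ whose eigenvalue has modulus $\Lambda$. Start two ideal runs at $y_0$ and $y_0'=y_0+\omega v$, each with its own copy of the oracle. The law of $(\beta_j,\hat Z_j)$ does not depend on the history. We may therefore draw this pair once for both runs, and draw each run's other variables from their conditional law.

By Markov's inequality and $k\le\iota$, with probability $1-O(1/\iota)$ we have $\|y_0\|,\|\hat Z_j\|\le r/2$ and $\|\zeta_j\|,\|\zeta'_j\|\le n^{-1/2}$ at all steps. Assume this, and suppose neither run reaches a steep point. Since $s_j=O(\beta_j\gamma)=O(r/K)$, equation (7) keeps both runs in the ball of radius $r$ through time $k$. On this ball, the Jacobian of $y\mapsto G(x+y)$ is within $2r$ of $H$. So $w_j=y_j'-y_j$ satisfies

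$$\|w_{j+1}-\beta_jHw_j\|\le\beta_j\big(2r\|w_j\|+O(\iota\sigma r+\gamma/\sqrt n)\big)\le\frac{\beta_j\Lambda}{8\iota}(\|w_j\|+\omega).$$

Lemma 4(a) gives $\|w_k\|\ge\omega K^k/2>2r$, a contradiction. Hence one of the two runs reaches a steep point with probability at least $0.9$. Lemma 4(b) proves the claim.

*Selecting $z$.* With probability at least $1-e^{-5}$, some run reaches a steep point. Apply Lemma 1(b) at the first one. The second point recorded there is at distance $\gamma/(4\Lambda)$, and $\|\nabla^2f\|\le2\Lambda$ nearby. So, with probability $1-O(1/\iota)$, the two recorded values differ by at least

$$\frac{\gamma^2}{8\Lambda}-\frac{\gamma^2}{16\Lambda}=\frac\Lambda{16K^{14}}.$$

Taylor expansion at the midpoint $z$ now gives

$$\frac\Lambda{16K^{14}}-2\iota\nu\le f(z_+)-f(z_-)\le4r\|\nabla f(z)\|+3r^3.$$

Thus $\|\nabla f(z)\|\ge\Lambda/(100K^9)\ge\iota^2r^2$. A final application of Lemma 1(b) proves (6). The total failure probability is $e^{-5}+O(1/\iota)\le0.01$. □

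## 3 HESSIAN-VECTOR PRODUCTS BY IMPRECISE COMPARISONS

We now measure values along the line $z+tp$. A *bisection against $y$* keeps a "low" and a "high" endpoint in $t$, initially at distance at most 1. The midpoint $t$ replaces the high endpoint if $O_f^\nu(z+tp,y)=1$, and replaces the low endpoint otherwise. After $2\iota$ steps it returns the low endpoint $\hat t$.

Suppose the initial low endpoint has value at most $f(y)$. Then $f(z+\hat tp)\le f(y)+\nu$. If, in addition, the high endpoint starts with value at least $f(y)$ or is ever replaced, then

$$|f(z+\hat tp)-f(y)|\le2\nu,\tag{8}$$

because $f$ varies by at most $4L\Delta e^{-\iota}\le\nu$ on the final interval.

> **Algorithm 3: Model($x$)**
>
> 1. Compute $(z,p)=\mathrm{Steep}(x)$.
> 2. Bisect against $z$ with low endpoint $-1/Q$ and high endpoint $-1$. Call the result $-d$, and put $\chi(t)=t+t^2/d$.
> 3. Define $\mathrm{Read}(y)=\chi(\hat t)$, where $\hat t$ comes from bisection against $y$ with low endpoint $-12h$ and high endpoint $12h$.
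> 4. For $\|w\|\le1$, define $\mathrm{Grad}(w)$ by drawing a fresh uniformly random orthonormal basis $u_1,\dots,u_n$ and returning
> $$\sum_i\frac{\mathrm{Read}(z+h(w+u_i))-\mathrm{Read}(z+h(w-u_i))}{2h^2}\,u_i.$$
> 5. Compute $g_0=\mathrm{Grad}(0)$ once. Define $\mathrm{HV}(w)=\mathrm{Grad}(w)-g_0$ if $\|w\|\le1$, and $\mathrm{HV}(w)=\|w\|\,\mathrm{HV}(w/\|w\|)$ otherwise.
> 6. Return $\hat g=hg_0+\mathrm{HV}(x-z)$, the routine HV, and the *trial points* $z-dp$ and $z-dp/2$.

Let $C_1\ge1$ be a sufficiently large absolute constant. The model is *valid* if there are $S\in[e^{-\iota},e^\iota]$ and a symmetric matrix $\tilde H$ with the following properties. The algorithm knows neither of them.

- **(M1)** $\|S\hat g-\nabla f(x)\|\le C_1$ and $\|\tilde H-\nabla^2f(x)\|\le C_1$.
- **(M2)** The error $\delta=S\cdot\mathrm{HV}(w)-\tilde Hw$ of any later call satisfies $\|\delta\|\le(\|w\|+1)/K$, except with conditional probability $e^{-\iota}$.
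- **(M3)** Suppose two continuations of the algorithm call HV at $w$ and $w'$ in the unit ball, using the same fresh basis. Their errors satisfy $\|\delta-\delta'\|\le(\|w-w'\|+n^{-1/2})/K$, except with conditional probability $e^{-\iota}$.

**Theorem 2.** *Algorithm 3 uses $\tilde O(n^{1+\alpha})$ comparisons, and each call to HV uses $\tilde O(n)$. Let $x$ be admissible with $\Lambda=\Lambda(x)\ge1$. With probability at least $0.98$, either the model is valid or a trial point has value at most $f(x)-\max\{1,\Lambda/Q\}$.*

*Proof.* The costs are immediate. Assume (6), and assume that neither trial point gives the stated decrease. Take $S$ from (6). Within distance 1 of $z$ we have $\|\nabla^2f\|\le3\Lambda\le QS$. Put

$$\varphi(t)=f(z+tp)-f(z),\qquad\xi(t)=S\chi(t)-\varphi(t).$$

Then $\xi(0)=\xi'(0)=0$, and $\xi''$ is 1-Lipschitz.

*Calibration.* We show that $\xi''(0)=O(1)$. Since $\chi(-d)=0$, Taylor's theorem gives

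$$|\xi''(0)|\le2|\varphi(-d)|/d^2+d/3.\tag{9}$$

Also $\varphi(-1/Q)\le-S/(2Q)<0$, so $\varphi(-d)\le\nu$. If the high endpoint was ever replaced, (8) and (9) give $|\xi''(0)|\le4\nu Q^2+1/3\le1$.

Otherwise $d\ge0.9$. By (6), $f(z)-f(x)\le4rS+6\Lambda r^2\le S/8$ and $\Lambda/Q\le S/16$. Our assumption on the trial points thus implies

$$\varphi(-d),\ \varphi(-d/2)>-1-3S/16.$$

On the other hand, Taylor expansion of both values gives $\varphi(-d/2)\le-Sd/4+\varphi(-d)/4+1/16\le-0.225S+1$. Hence $S=O(1)$ and $|\varphi(-d)|=O(1)$. Equation (9) again gives $\xi''(0)=O(1)$.

*The function being read.* Within $12h$ of $z$, we have $\|\nabla f-\nabla f(z)\|\le12hQS=12S/K^2$. So $\varphi'\ge S/2$ on $[-12h,12h]$, and $|f(y)-f(z)|\le5Sh$ whenever $\|y-z\|\le2h$. For such $y$ there is a unique $\theta(y)\in(-12h,12h)$ with $\varphi(\theta(y))=f(y)-f(z)$. Define

$$F(y)=S\chi(\theta(y))=f(y)-f(z)+\xi(\theta(y)).$$

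By (8), $|\hat t-\theta(y)|\le4\nu/S$. Since $|\chi'|\le2$ on $[-12h,12h]$,

$$|S\cdot\mathrm{Read}(y)-F(y)|\le8\nu.\tag{10}$$

Implicit differentiation and $\|\nabla f(z)\|\le2S$ give

$$\nabla\theta=\frac{\nabla f}{\varphi'(\theta)}=\frac{\nabla f(z)}S+O(K^{-2}),\qquad\nabla^2\theta=\frac{\nabla^2f-\varphi''(\theta)\nabla\theta\nabla\theta^\top}{\varphi'(\theta)}=O(Q).$$

Moreover, $\xi'(\theta)=O(h)$, $\xi''(\theta)=\xi''(0)+O(h)$, and

$$\nabla^2F=\nabla^2f+\xi''(\theta)\nabla\theta\nabla\theta^\top+\xi'(\theta)\nabla^2\theta.$$

Set $\tilde H=\nabla^2F(z)$. It follows that $\nabla F(z)=\nabla f(z)$ and $\|\tilde H-\nabla^2f(x)\|=O(1)$. It also follows that $\|\nabla^2F(y)-\tilde H\|=O(K^{-2})$ for $\|y-z\|\le2h$.

*The products.* For $\|w\|\le2$, let

$$E(w)=h^{-2}\big(F(z+hw)-h\langle\nabla f(z),w\rangle\big)-\tfrac12w^\top\tilde Hw.$$

Both $\nabla E$ and $\nabla^2E$ are $O(K^{-2})$. For $\|w\|\le1$, put $E_w(u)=(E(w+u)-E(w-u))/2$. Central differences are exact on quadratics, so (10) gives

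$$S\cdot\mathrm{Grad}(w)=\nabla f(z)/h+\tilde Hw+\sum_iE_w(u_i)u_i+\delta_0,\qquad\|\delta_0\|\le\frac{8\nu\sqrt n}{h^2}=\frac8{K^2\sqrt n}.$$

On the unit sphere, $E_w$ is odd and $O(K^{-2})$-Lipschitz. Likewise, $E_w-E_{w'}$ is odd and $O(K^{-2}\|w-w'\|)$-Lipschitz. Apply Lemma 3(c) with $t=\iota/\sqrt n$, and take a union bound over $i$. Each of the bounds

$$\Big\|\sum_iE_w(u_i)u_i\Big\|=O(\iota K^{-2}),\qquad\Big\|\sum_i(E_w-E_{w'})(u_i)u_i\Big\|=O(\iota K^{-2})\|w-w'\|$$

then fails with probability at most $e^{-\iota}$. Assume the first bound for the two calls that define $g_0$ and $\hat g$. For later calls, the first bound gives (M2). The second gives (M3), since $g_0$ cancels in the difference. Finally, $S\hat g=\nabla f(z)+\tilde H(x-z)+O(1/K)=\nabla f(x)+O(1)$, which gives (M1). □

## 4 NONCONVEX OPTIMIZATION BY IMPRECISE COMPARISONS

### 4.1 Escaping saddle points

**Problem 1** (SOSP from imprecise comparisons)**.** *We are given $L,\rho,\Delta,\epsilon>0$ and an oracle (1) for a function $f\colon\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient, $\rho$-Lipschitz Hessian, and $f(0)-\inf f\le\Delta$. We must output one $\epsilon$-SOSP of $f$.*

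The algorithm uses a subroutine Step, given in Appendix B. Its inputs are a model at $x$, a symmetric matrix $\hat H$, and a number $M\in[Q,e^{\iota/2}]$. It returns $\tilde O(1)$ trial points and one *candidate*, all within distance 2 of $x$. Put $C_*=400C_1$.

**Lemma 2.** *Step uses $\tilde O(n\sqrt M)$ comparisons. Suppose that $x$ is admissible, the model is valid, and $\|S_0\hat H-\tilde H\|\le M$ for some $S_0\in\{0\}\cup[e^{-\iota},e^\iota]$. With probability at least $0.99$, either a trial point has value at most $f(x)-1$ or the candidate is a $C_*^2$-SOSP.*

Appendix B.2 contains the proof.

> **Algorithm 4: Imprecise-Comparison Descent**
>
> Choose *plain mode*, with $M=QL$ and $\hat H=0$, or *lazy mode*, with $m=\lceil n^{2/3}\rceil$ and $M=2Qm$. Set $x_0=0$ and $\mathcal T=\lceil20\Delta\rceil$. For $t=0,\dots,\mathcal T-1$:
>
> 1. Run $\mathrm{Model}(x_t)$.
> 2. In lazy mode, if $m$ divides $t$, apply HV to the standard basis vectors. Let $\hat H$ be the symmetric part of the resulting matrix.
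> 3. Run Step, and call its candidate $\bar x_t$.
> 4. Select $x_{t+1}$ as the lowest among $x_t$ and the trial points from Lines 1 and 3.
>
> Return $\bar x_t$ for a uniformly random $t$.

**Theorem 3.** *For every $\alpha\in(0,1/3]$ there is $c_\alpha>0$ such that, if*

$$\nu\le\frac{c_\alpha\,\epsilon^{3/2}}{n\sqrt\rho\,\ln^{104/\alpha}(2n\kappa T)},$$

*then Algorithm 4, applied after rescaling and in the cheaper mode, solves Problem 1 with probability at least $2/3$. On every execution, its number of comparisons is*

$$\tilde O\Big(\min\big\{\,n(\sqrt\kappa+n^\alpha)\,T,\ \ n^2+n^{4/3}\,T\,\big\}\Big).$$

*Proof.* Replace $f$ by $x\mapsto f(\ell x)/(\rho\ell^3)$, where $\ell=\sqrt{\epsilon/\rho}/C_*$. The new Hessian is 1-Lipschitz, and we may take $L=C_*\kappa$ and $\Delta=C_*^3T$. The $C_*^2$-SOSPs of the new function correspond to $\epsilon$-SOSPs of the old one. The imprecision becomes $C_*^3\nu\sqrt\rho/\epsilon^{3/2}$, which is at most the value in (2) when $c_\alpha$ is small enough.

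Let $D_t\ge0$ be $f(x_t)$ minus the smallest value in the list of Line 4. Then $f(x_{t+1})\le f(x_t)-D_t+\iota\nu$. Since $\mathcal T\iota\nu\le\Delta$, we always have

$$\sum_tD_t\le2\Delta,\qquad f(x_t)-\inf f\le2\Delta.$$

Smoothness gives $\|\nabla f\|^2\le2L(f-\inf f)$, so every $x_t$ is admissible.

In lazy mode let $t_0=m\lfloor t/m\rfloor$. Call $t$ *paid* if $D_t\ge1$ or, in lazy mode, $D_{t_0}\ge m$. At most $4\Delta$ indices are paid. We show that, for each fixed $t$, with probability at least $0.9$ either $t$ is paid or $\bar x_t$ is a $C_*^2$-SOSP.

If $\Lambda(x_t)<1$, then $\|\nabla f(\bar x_t)\|\le5$ and $\nabla^2f(\bar x_t)\succeq-3I$, which suffices. Otherwise Theorem 2 shows that, except with probability $0.02$, $t$ is paid or the model at $x_t$ is valid. It remains to check the hypothesis of Lemma 2 on $\hat H$.

- In plain mode, $\|\tilde H\|\le L+C_1\le M$, so $S_0=0$ works.
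- In lazy mode with $\Lambda(x_{t_0})\le Qm$, we use $\|x_t-x_{t_0}\|\le2m$. It gives $\|\tilde H\|\le Qm+2m+C_1\le M$, so $S_0=0$ works again.
- In lazy mode with $\Lambda(x_{t_0})>Qm$, apply Theorem 2 and (M2) at time $t_0$. Except with probability $0.03$, either $D_{t_0}\ge m$, or that model is valid with some scale $S_0$ and all $n$ columns have error at most $2/K$. In the latter case, $\|S_0\hat H-\tilde H\|\le2\sqrt n/K+2C_1+2m\le M$.

Lemma 2 adds failure probability $0.01$, which proves the assertion for $t$. The output therefore fails with probability at most $0.1+4\Delta/\mathcal T\le0.3$.

Lines 1, 3 and 4 cost $\tilde O(n^{1+\alpha}+n\sqrt M)$ per iteration, and $\mathcal T=O(T)$. This gives the first bound in plain mode. In lazy mode these lines cost $\tilde O(n^{4/3})$ per iteration. Line 2 costs $\tilde O(n^2(1+T/m))$ in total, which gives the second bound. □

Two function values with adversarial error at most $\nu/2$ implement one query to (1). Theorem 3 therefore holds for such value oracles as well.

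### 4.2 The limit on imprecision

The next argument follows Jin et al. (2018) in hiding the escape direction within a thin band.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. If $\kappa,T\ge C$, and an algorithm making at most $q$ queries solves Problem 1 with probability $2/3$ on every instance, then*

$$3(2q+1)\ge\exp\big(c\,n\min\{1,\nu\sqrt\rho/\epsilon^{3/2}\}\big).$$

Thus a budget of $q\ge2$ queries forces $\nu=O(\epsilon^{3/2}\log q/(n\sqrt\rho))$ once $n$ exceeds a constant multiple of $\log q$.

*Proof.* Fix a smooth nonincreasing function $\phi$ that equals 1 on $(-\infty,1]$ and 0 on $[4,\infty)$. For a unit vector $v$, let

$$F_v(x)=\|x\|^2/2-\langle v,x\rangle^2\phi(\|x\|^2).$$

Its second and third derivatives are bounded by an absolute constant $C_2\ge1$, and $F_v(0)-\inf F_v\le2$. Take $f(x)=(\rho\ell^3/C_2)F_v(x/\ell)$ with $\ell=2C_2\sqrt{\epsilon/\rho}$. This multiplies values by $8C_2^2\epsilon^{3/2}/\sqrt\rho$, gradients by $4C_2\epsilon$, and Hessians by $2\sqrt{\rho\epsilon}$. For large $C$ it is an instance of Problem 1. We work in the coordinates of $F_v$.

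Let $b^2=\min\{1,\nu\sqrt\rho/\epsilon^{3/2}\}/(8C_2^2)$. Call $x$ *blind* if $\|x\|\ge2$ or $\langle v,x\rangle^2\le b^2$. At blind points, $0\le\|x\|^2/2-F_v(x)\le b^2$. The oracle may therefore order two blind points by their norms.

No blind point is a solution. If $\|x\|\le1$, the Hessian of $F_v$ has eigenvalue $-1$. If $x$ is blind and $\|x\|\ge1$, then $\langle\nabla F_v(x),x\rangle\ge\|x\|^2-2b^2$, so $\|\nabla F_v(x)\|\ge3/4$.

Fix the algorithm's coins and answer all its queries by norms. This determines at most $2q+1$ points, including the output, independently of $v$. For uniform $v$, each is blind except with probability $2e^{-nb^2/8}$, by the spherical cap bound. If all are blind, the algorithm fails. Hence $2/3\le2(2q+1)e^{-nb^2/8}$. □

## REFERENCES

D. Adil, B. Bullins, A. Sidford, and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization, 2025. arXiv:2510.20786

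M. Ajtai, V. Feldman, A. Hassidim, and J. Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 12(2), 2016.

Z. Allen-Zhu and Y. Li. Neon2: Finding local minima via first-order oracles. *NeurIPS*, 2018.

Q. Chen, K. Scheinberg, and Z. Xiong. First-order information from noisy comparison oracles, 2026. arXiv:2611.29941

N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.

T. El Bakkali, R. Bouftini, Q. Zhang, and O. Saadi. Noisy pairwise-comparison random search for smooth nonconvex optimization, 2026. arXiv:2601.21166

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

C. Jin, L. T. Liu, R. Ge, and M. I. Jordan. On the local minima of the empirical risk. *NeurIPS*, 2018.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

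A. Lobanov. A few accelerated results when the oracle can only compare function values, 2026. arXiv:2612.48260

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

P. Richtárik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle, 2026. arXiv:2611.29533

A. Saha, T. Koren, and Y. Mansour. Dueling convex optimization. *ICML*, 2021.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.

H. Wang, C. Zhang, X. Tao, Y. Zhang, and T. Li. Finding stationary points by comparisons, 2026. arXiv:2606.27082

H. Wold. A synthesis of pure demand analysis. *Skandinavisk Aktuarietidskrift*, 26, 1943.

W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension, 2026. arXiv:2610.22208

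C. Zhang and T. Li. Comparisons are all you need for optimizing smooth functions, 2024. arXiv:2405.11454v1

H. Zhang and B. Gu. Faster gradient-free methods for escaping saddle points. *ICLR*, 2023.

## A AUXILIARY LEMMAS

### A.1 Three standard inequalities

**Lemma 3.** *Let $u\sim\mathcal N(0,I)$.*

*(a) (Pisier, 1986.) For a $C^1$ function $\Phi$ of polynomial growth and $p\ge1$, $\|\Phi(u)-\mathbb E\Phi(u)\|_{L^p}\le O(\sqrt p)\,\big\|\|\nabla\Phi(u)\|\big\|_{L^p}$.*

*(b) (Talagrand, 1996.) If the law of $X$ has relative entropy $\mathcal H$ with respect to $\mathcal N(0,I)$, there is a coupling with $\mathbb E\|X-u\|^2\le2\mathcal H$.*

*(c) (Lévy; see Ledoux, 2001.) If $\Phi$ is odd and 1-Lipschitz on the unit sphere of $\mathbb R^n$, and $v$ is uniform on that sphere, then $\Pr[|\Phi(v)|>t]\le2e^{-\Omega(nt^2)}$.*

### A.2 Growth from two starting points

**Lemma 4.** *Let $A\ne0$ be symmetric, let $v$ be a unit eigenvector whose eigenvalue has modulus $\|A\|$, and let $\omega>0$.*

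*(a) Let $k\le\iota$ and $w_0=\omega v$. Suppose that, for $j<k$, $\beta_j\|A\|\ge1$ and*

$$\|w_{j+1}-\beta_jAw_j\|\le\beta_j\|A\|(\|w_j\|+\omega)/(8\iota).$$

*Then $\|w_k\|\ge\frac\omega2\prod_{j<k}(\beta_j\|A\|)$.*

*(b) Let $\pi\colon\mathbb R^n\to[0,1]$ and $y\sim\mathcal N(0,\omega^2I)$. If $\mathbb E\pi(y)+\mathbb E\pi(y+\omega v)\ge0.9$, then $\mathbb E\pi(y)\ge1/4$.*

In our applications, $\pi(y)$ is the success probability of a run started at $y$.

*Proof.* Put $\bar A=A/\|A\|$ and $\bar w_j=w_j/\prod_{i<j}(\beta_i\|A\|)$. Then $\|\bar w_{j+1}-\bar A\bar w_j\|\le(\|\bar w_j\|+\omega)/(8\iota)$. Since $\|\bar A^jw_0\|=\omega$, induction gives $\|\bar w_j-\bar A^jw_0\|\le j\omega/(2\iota)$ and $\|\bar w_j\|\le3\omega/2$. Taking $j=k$ proves (a). Part (b) holds because the laws of $y$ and $y+\omega v$ have total variation distance below $0.4$. □

## B PROOF DETAILS FOR ONE DESCENT STEP

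### B.1 A linear solver with imprecise products

The solver takes a symmetric matrix $B$ with $0\prec B\preceq I$ and a number $\mu>0$. For a valid model, write

$$\lambda=S\mu,\qquad A=B\tilde HB/\lambda.$$

> **Algorithm 5: Solve($b$)**
>
> 1. Set $q=1-M^{-1/2}$, $\eta=1/(qM)$, $J=\lceil3\iota\sqrt M\rceil$, $z_{-1}=0$, and $z_0=b/J$.
> 2. For $j=0,\dots,J-1$, set $z_{j+1}=(2-\eta)z_j-2\eta B\,\mathrm{HV}(Bz_j)/\mu-z_{j-1}$.
> 3. Return $y=2q\eta J\sum_{j<J}q^jz_j$.

**Lemma 5.** *Suppose $\lambda\ge1$, $-I/2\preceq A\preceq MI$, and $\|B^{-1}\|\le e^\iota$. If all calls obey the bound in (M2), then*

$$\|B^{-1}((I+A)y-b)\|\le\iota^{-4}(\|b\|+1).\tag{11}$$

*If two executions have $\|b\|,\|b'\|\le1/4$, and their calls obey the bounds in (M2) and (M3), then*

$$\|(I+A)(y-y')-(b-b')\|\le\iota^{-4}(\|b-b'\|+n^{-1/2}).\tag{12}$$

*Proof.* The matrix $P=I-\eta(A+I/2)$ has spectrum in $[-1,1]$, and $(1+q^2)I-2qP=2q\eta(I+A)$. The recurrence reads

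$$z_{j+1}=2Pz_j-z_{j-1}+d_j,\qquad\|B^{-1}d_j\|\le2\eta(\|z_j\|+\varpi)/K,\tag{13}$$

with $\varpi=1$. Let $U_j$ be the Chebyshev polynomials of the second kind, so that $\|U_j(P)\|\le j+1$. Then

$$z_j=U_j(P)z_0+\sum_{i<j}U_{j-1-i}(P)d_i.$$

Put $\bar z=\max_{j\le J}\|z_j\|$. Since $2\eta J^2/K\le64\iota^2/K\le\iota^{-9}$, we get $\bar z\le2\|b\|+\iota^{-9}(\bar z+\varpi)$. Hence

$$\bar z\le3\|b\|+2\iota^{-9}\varpi.\tag{14}$$

Substituting (13) into the definition of $y$ and telescoping gives

$$(I+A)y-b=J\Big(q^{J+1}z_{J-1}-q^Jz_J+\sum_{j<J}q^{j+1}d_j\Big).$$

As $q^J\le e^{-3\iota}$, the image of this vector under $B^{-1}$ has norm at most

$$2Je^{-2\iota}\bar z+\iota^{-9}(\bar z+\varpi)\le\iota^{-4}(\|b\|+\varpi).$$

This proves (11). If $\|b\|,\|b'\|\le1/4$, then (14) puts every argument of HV in the unit ball, so (M3) applies. The differences $z_j-z_j'$ then satisfy (13) with input $b-b'$ and $\varpi=n^{-1/2}$. The same calculation proves (12). □

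### B.2 Proof of Lemma 2

The scales $S$ and $S_0$ are unknown, so Step tries all powers of two in a sufficient range.

> **Algorithm 6: Step**
>
> For every $B\in\{I\}\cup\{(I+2^i|\hat H|)^{-1/2}:|i|\le4\iota\}$ and every $\mu\in\{2^i:|i|\le4\iota\}$, with $i$ an integer, do the following.
>
> 1. Make 20 runs. In each, draw $y_0\sim\mathcal N(0,I/(\iota^2n))$ and iterate $y_{j+1}=\frac78\mathrm{Solve}(y_j)$ for at most $\iota$ steps. As soon as $\|y_j\|>1/4$, end the run and add the trial points $x\pm By_j/\|y_j\|$.
> 2. Starting from $y=0$, repeat $\iota$ times: $y\leftarrow y+\mathrm{Solve}\big(-y-B(\mathrm{HV}(By)+\hat g)/\mu\big)$.
> 3. If $\|y\|>1$, add the trial point $x+By/\|y\|$. Otherwise call $\mathrm{HV}(By)$ once, choose $t\in[0,2]$ minimizing the *score* $\|\hat g+t\,\mathrm{HV}(By)\|$, and nominate $x+tBy$.
>
> The candidate is the nominee of least score, or $x$ if there is none.

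*Proof of Lemma 2.* There are $O(\iota^4\sqrt M)$ calls to HV, which gives the cost. With probability at least $1-e^{-\iota/2}$, all of them obey the bound in (M2).

Put $H_0=S_0\hat H$. One of the listed matrices $B$ satisfies $B^{-2}=I+\vartheta|H_0|$ for some $\vartheta\in[1/(2M),1/M]$. Fix this $B$. Then $\|B^{-1}\|\le e^\iota$ and

$$\|B\tilde HB\|\le1/\vartheta+M\le3M.$$

If $H_0\succeq-2MI$, then $\||H_0|-\tilde H\|\le5M$, and therefore

$$\|B^{-2}-\vartheta\tilde H\|\le6.\tag{15}$$

Write $\tilde g=S\hat g$. By (M1), for $\|s\|\le1$,

$$f(x+s)-f(x)\le\langle\tilde g,s\rangle+\tfrac12s^\top\tilde Hs+2C_1.\tag{16}$$

**Case 1: $\lambda_{\min}(\tilde H)<-C_*/2$.** We first show that $\lambda_-:=-\lambda_{\min}(B\tilde HB)\ge C_*/12$. For any unit vector $v$,

$$-\lambda_-\le v^\top\tilde Hv\,/\,v^\top B^{-2}v.$$

If $H_0\succeq-2MI$, take a bottom eigenvector of $\tilde H$. By (15), the denominator is at most 6. Otherwise take a bottom eigenvector of $H_0$, with eigenvalue $-\lambda_0<-2M$. The numerator is then at most $-\lambda_0/2$ and the denominator is at most $3\lambda_0/(2M)$, so $\lambda_-\ge M/3\ge C_*/12$.

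Choose $\mu$ in the list with $\lambda=S\mu\in[2\lambda_-,4\lambda_-]$. Lemma 5 applies, and $A'=\frac78(I+A)^{-1}$ has norm at least $7/6$. Call a run in Line 1 *successful* if $\|y_0\|\le1/4$ and a later iterate has norm above $1/4$.

Let $v$ be a top unit eigenvector of $A'$, and let $\omega=1/(\iota\sqrt n)$. Couple runs from $y_0$ and $y_0+\omega v$ by giving them the same bases. With probability at least $0.9$, both start in the ball of radius $1/4$ and all applicable bounds in (M2) and (M3) hold. Suppose that neither is successful. By (12), their differences $w_j$ satisfy

$$\|w_{j+1}-A'w_j\|\le\|A'\|\,\iota^{-3}(\|w_j\|+\omega).$$

Lemma 4(a) gives $\|w_\iota\|\ge(7/6)^\iota\omega/2>1/2$, a contradiction. By Lemma 4(b), each run is successful with probability at least $1/4$, given the earlier runs. All 20 fail with probability below $0.005$.

In the last step of a successful run, $y=\mathrm{Solve}(b)$ has $\|b\|\le1/4$ and $\|y\|>2/7$. By (11),

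$$y^\top(I+A)y\le(1/4+2\iota^{-4})\|y\|\le\tfrac{15}{16}\|y\|^2.$$

So $s=By/\|y\|$ satisfies $s^\top\tilde Hs\le-\lambda/16\le-C_*/96$. Averaging the Taylor expansions at $x+s$ and $x-s$ cancels the gradient term, and (M1) gives

$$\min_\pm f(x\pm s)-f(x)\le-C_*/192+C_1/2+1/6\le-1.$$

**Case 2: $\lambda_{\min}(\tilde H)\ge-C_*/2$.** Now $H_0\succeq-2MI$, so (15) holds. Choose $\mu$ with $\lambda\in[C_*,2C_*]$. Lemma 5 applies again.

Let $y^*=-(I+A)^{-1}B\tilde g/\lambda$. For the iterates $y^{(i)}$ of Line 2, put

$$R_i=\|B^{-1}(I+A)(y^*-y^{(i)})\|.$$

Then $\|y^*-y^{(i)}\|\le2R_i$. By (M2), the input to Solve is $(I+A)(y^*-y^{(i)})+B\delta$ with $\|\delta\|\le(\|y^{(i)}\|+1)/K$. Equation (11) gives

$$R_{i+1}\le2(\|y^{(i)}\|+1)/K+\iota^{-4}(R_i+1)\le R_i/4+2\iota^{-4}(\|y^*\|+1).$$

Since $R_0=\|\tilde g\|/\lambda\le e^{\iota/2}$, the final iterate $y$ has $R:=R_\iota\le3\iota^{-4}(\|y^*\|+1)$. Using $\|y^*\|\le\|y\|+2R$, we obtain

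$$R\le(\|y\|+1)/8.$$

Suppose $\|y\|>1$, so that $R\le\|y\|/4$. Put $s=By/\|y\|$ and $a=y^\top Ay/\|y\|^2\ge-1/2$. Then

$$\langle\tilde g,s\rangle+\tfrac12s^\top\tilde Hs\le\lambda\big(-\|y\|(1+a)+R+a/2\big)\le\lambda(-3/4-a/2)\le-\lambda/2.$$

By (16), the trial point $x+s$ has value at most $f(x)-1$.

Suppose instead that $\|y\|\le1$, and put $s=By$. Then $\|\tilde g+(\tilde H+\lambda B^{-2})s\|=\lambda R\le\lambda/4$. By (15),

$$\|\tilde g+(1+\lambda\vartheta)\tilde Hs\|\le\lambda/4+6\lambda,\qquad1+\lambda\vartheta\le2.$$

For every nominee $x+s'$, whichever parameters produced it, (M2) shows that $S$ times its score is within $4/K$ of $\|\tilde g+\tilde Hs'\|$. The nominee of least score therefore has $\|\tilde g+\tilde Hs'\|\le7\lambda\le14C_*$ and $\|s'\|\le2$. By (M1) and the Lipschitz Hessian,

$$\|\nabla f(x+s')\|\le14C_*+3C_1+2\le C_*^2,\qquad\lambda_{\min}(\nabla^2f(x+s'))\ge-C_*/2-C_1-2\ge-C_*.$$

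Thus the candidate is a $C_*^2$-SOSP. □
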